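# Sharp Sample Size Limits for Rank Determination from the TOPUP and TIPUP Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ranks of a tensor factor model are often selected from two lagged moment matrices, TOPUP and TIPUP, or from their iterated versions. This paper finds the order of the smallest sample size $T$ at which any function of these matrices can succeed in the worst case. We consider $K\ge2$ modes of comparable dimension $p$, $d\asymp p^K$ entries, bounded ranks, and factor strengths between $d^{1-\delta_1}$ and $d^{1-\delta_0}$. As in Han, Chen and Zhang (2022), the noise is conditionally Gaussian and white, with a bounded covariance that may depend on the factors.

The limit is $d^{2\delta_1}/p$ for TOPUP. For TIPUP without signal cancellation, it is $d^{2\delta_1-1}$ with one lag and $d^{2\delta_1-1}+pd^{2\delta_1-\delta_0-1}$ with several lags. The lower bounds allow the joint use of all modes and iterations. For the very last term, an iteration that underestimates a rank is counted as an error. A non-iterative information criterion attains each limit.

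We also treat signal cancellation, for equally strong factors with a Gaussian white component. If a fraction $\rho$ of the signal survives, the non-iterative TIPUP matrix of one mode has effective sample size $1+\rho^2T$.

## 1. Introduction

Factor models summarize a large collection of time series by a few latent processes, and the number of these processes has to be learned from the data. For vector series the standard tools are information criteria (Bai and Ng, 2002; Hallin and Liška, 2007) and ratios of adjacent eigenvalues (Lam and Yao, 2012; Ahn and Horenstein, 2013).

Wang, Liu and Chen (2019) and Chen, Yang and Zhang (2022) developed factor models for matrix and tensor series with white noise. The latter paper formulated the outer-product and inner-product unfolding procedures, TOPUP and TIPUP. Han et al. (2024) added iterative projection. Han, Chen and Zhang (2022), hereafter HCZ, applied an information criterion (IC) and a penalized eigenvalue ratio (ER) to the resulting matrices, and gave sufficient conditions for consistency. Later rank estimators use contemporaneous covariances under other noise assumptions (Barigozzi et al., 2022; Chen and Lam, 2024; Cen and Lam, 2024).

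Less is known about necessary conditions. Han et al. (2024) proved a minimax bound for the loading spaces, and a computational bound that rests on a hypergraphic planted clique hypothesis. For independent vector data, Onatski, Moreira and Hallin (2013) and Fan, Guo and Zheng (2022) studied the limits of eigenvalue methods. Li, Wang and Yao (2017) located the phase transition of the lag-one autocovariance matrix of a vector series.

There is also evidence that pooling lags has a cost. The bounds of Lam and Yao (2012) for the first few null eigenvalues exceed their bounds for the rest. Zhang et al. (2024) gave a vector example in which ratios of pooled eigenvalues are unstable, and therefore treated the lags separately. These results leave open whether a better criterion could recover the rank from the same matrices.

In this paper we answer that question for the matrices of HCZ. Their penalties may be arbitrary functions of the matrix, so the natural class of competitors consists of all measurable functions. We construct models of different ranks under which the matrices have asymptotically the same joint law. To our knowledge these are the first lower bounds of this kind for tensor factor models. They need no hardness hypothesis.

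For bounded ranks and comparable dimensions, the findings are as follows.

1. One of the two terms in HCZ's sample size condition for TOPUP is necessary, and the other can be removed.
2. Their sample size condition for TIPUP is exact when several lags are used and working ranks are not underestimated. With one lag and no cancellation, its dependence on the strongest factor disappears.
3. Their additional rate conditions are not needed for IC. Subject to the same proviso on working ranks, iteration does not reduce the worst-case order of the sample size.
4. For factors of common strength $\delta$ with a Gaussian white component, non-iterative TIPUP survives complete cancellation when $\delta<1/2$. When $\delta>1/2$, no sample size suffices.

Section 2 describes the model and the procedures. Section 3 gives the assumptions and results, and Section 4 discusses their scope. The proofs are in the Appendix.

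## 2. Order determination criteria for tensor factor models

### 2.1. The model

We observe
$$\mathcal X_t=\mathcal M_t+\mathcal E_t=\mathcal F_t\times_1A_1\times_2\cdots\times_KA_K+\mathcal E_t,\qquad 1\le t\le T,$$
where $A_j$ is a deterministic $d_j\times r_j$ matrix. Throughout, $K\ge2$, the number of lags $h_0\ge1$ and a rank bound $m\ge5$ are fixed, while $T\to\infty$ and $d_1\asymp\cdots\asymp d_K\to\infty$.

We state the results for $r_1$. The other modes are treated in the same way. Put $d=\prod_jd_j$, $p=d_1$ and $q=d/p$, so that $p=O(q)$.

### 2.2. Rank selection procedures

Let $\mathrm{mat}_j$ denote mode-$j$ unfolding and $\odot$ the Kronecker product. Define
$$\widehat V_{j,h}=\sum_{t>h}\frac{\mathrm{mat}_j(\mathcal X_{t-h})\odot\mathrm{vec}(\mathcal X_t)^\top}{T-h},\qquad
\widehat\Sigma_{j,h}=\sum_{t>h}\frac{\mathrm{mat}_j(\mathcal X_{t-h})\,\mathrm{mat}_j(\mathcal X_t)^\top}{T-h}.$$
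The TOPUP and TIPUP matrices are, respectively,
$$\widehat W_j=\sum_{h=1}^{h_0}\widehat V_{j,h}\widehat V_{j,h}^\top,\qquad \widehat W_j^*=\sum_{h=1}^{h_0}\widehat\Sigma_{j,h}\widehat\Sigma_{j,h}^\top .$$
Write $\lambda_i(W)$ for the $i$-th largest eigenvalue. The IC estimator with penalty $g$ minimizes $\sum_{i>l}\lambda_i(W)+lg$ over $l\le m$, so that
$$\mathrm{IC}(W)=\#\{i\le m:\lambda_i(W)>g\}.$$

The iterative version of either method begins with its $K$ initial matrices. Each matrix $W$ is given a *working rank* $l\le m$, and yields the projection onto the eigenvectors with eigenvalues greater than $\lambda_{l+1}(W)$. This is the leading $l$-dimensional eigenspace whenever that space is unique. The modes are then visited in turn. The mode-$j$ matrix is recomputed after the latest projections have been applied to the data in all other modes.

We call the sequence of all these matrices, over all modes and iterations, the *record*. A *procedure* chooses each working rank as a measurable function of the matrices computed so far, and returns a measurable function $\widehat r_1$ of the record. It may use the factor strengths. This class includes the eight estimators of HCZ, with arbitrary penalty functions.

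## 3. Assumptions and asymptotic properties

### 3.1. Assumptions and notation

We write $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms, and $\sigma_i$ for singular values. The notation $a\ll b$ means $a=o(b)$, and w.h.p. means with probability tending to one. An array is *standard* if its entries are i.i.d. $N(0,1)$.

Fix $0\le\delta_0\le\delta_1\le1$, and put $\mu_0=d^{1-\delta_0}$ and $\mu_1=d^{1-\delta_1}$. Let $U_j$ be an orthonormal basis of the column space of $A_j$. The argument $\mathcal M$ indicates a statistic computed from the signal alone. Define
$$\Gamma_{j,h}=U_j^\top\widehat\Sigma_{j,h}(\mathcal M)U_j,\qquad R_{j,h}=\Gamma_{j,0}^{-1/2}\Gamma_{j,h}\Gamma_{j,0}^{-1/2}.$$

**Assumption 1.** Given the factor process, the $\mathcal E_t$ are independent centered Gaussian tensors, and each $\mathrm{vec}(\mathcal E_t)$ has covariance at most $I_d$.

**Assumption 2.** For each $j$, $1\le r_j\le m$, $\|A_j\|\asymp d_j^{(1-\delta_0)/2}$ and $\sigma_{r_j}(A_j)\asymp d_j^{(1-\delta_1)/2}$. Also $T^{-1}\sum_t\|\mathcal F_t\|_{\rm F}^2=O_P(1)$.

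**Assumption 3.** For some $c>0$, w.h.p. and for every $j$:

(a) (TOPUP) $\lambda_{r_j}(\widehat W_j(\mathcal M))\ge c\mu_1^2$.

(b) (TIPUP) $\Gamma_{j,0}\succeq c\mu_1I$ and $\sigma_{r_j}(R_{j,1},\dots,R_{j,h_0})\ge c$.

Assumption 1 is Assumption I of HCZ, with the noise bound scaled to one. Assumption 2 consists of their strength condition and a consequence of their tail condition. Assumption 3 is a quantitative form of their rank condition V.

Part (b) excludes signal cancellation. It implies $\lambda_{r_j}(\widehat W_j^*(\mathcal M))\gtrsim\mu_1^2$, which is the bound that HCZ work with. It is stronger than that bound when $\delta_0<\delta_1$, and only our one-lag upper bound uses the stronger form.

### 3.2. Sharp limits for TOPUP and TIPUP

Table 1 defines a noise level $b$ and a sample size $T_*=Tb/\mu_1^2$.

| Matrix | $b$ | $T_*$ |
|---|---|---|
| TOPUP | $qd/T$ | $d^{2\delta_1}/p$ |
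| TIPUP, $h_0=1$ | $d/T$ | $d^{2\delta_1-1}$ |
| TIPUP, $h_0\ge2$ | $(d+p\mu_0)/T$ | $d^{2\delta_1-1}+pd^{2\delta_1-\delta_0-1}$ |

*Table 1. Noise levels and sample size limits.*

**Theorem 1.** *Let $W$ be $\widehat W_1$ or $\widehat W_1^*$. Suppose that Assumptions 1, 2 and the corresponding part of Assumption 3 hold, and that $T\gg T_*$. Then $\lambda_{r_1+1}(W)=O_P(b)$, and $\lambda_{r_1}(W)\gtrsim\mu_1^2$ w.h.p. Hence $\mathbb P(\mathrm{IC}(W)=r_1)\to1$ whenever $b\ll g\ll\mu_1^2$.*

Our main result is the converse.

**Theorem 2.** *Consider any procedure in one of the following cases.*

*(i) It is based on TOPUP, and $T\ll d^{2\delta_1}/p$.*

*(ii) It is based on TIPUP, and $T\ll d^{2\delta_1-1}$.*

*(iii) It is based on TIPUP with $h_0\ge2$, and $T\ll pd^{2\delta_1-\delta_0-1}$.*

*An error means that $\widehat r_1\ne r_1$. In case (iii), a run in which some working rank is below the true rank of its mode also counts as an error. There is a sequence of strictly stationary models, satisfying Assumptions 1, 2, 3(a) and 3(b), along which*
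$$\liminf\mathbb P(\text{error})\ge1/2 .$$
*In these models the factor process is bounded and finitely dependent, and Assumption 3 holds with the first lag alone.*

These models therefore satisfy the mixing and tail conditions of HCZ as well. The convention in (iii) has no effect if all working ranks equal $m$. It also matches HCZ's analysis of the iteration, which assumes that the ranks are not underestimated.

The models in Theorem 2 have a factor-dependent noise variance, as Assumption 1 permits. This device is largely unnecessary for criteria that read only leading eigenvalues, such as IC and ER with deterministic penalties.

**Theorem 3.** *Let $T\ll T_*$, and for TOPUP assume also that $\delta_1>1/K$. Suppose that a procedure uses each matrix only through its $m+1$ largest eigenvalues when choosing working ranks and $\widehat r_1$. Then $\liminf\mathbb P(\widehat r_1\ne r_1)\ge1/2$ along a sequence of models satisfying Assumptions 1–3. The factors are stationary Gaussian, and the noise is i.i.d. over time and independent of the factors.*

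*For any $T\to\infty$, the non-iterative matrix $W$ in these models has $\lambda_{r_1+1}(W)\gtrsim b$ w.h.p. Thus the rates $b$ in Theorem 1 are attained.*

**Remark 1 (Sample size comparison).** Assumption VIII(a) of HCZ requires $T\gg d^{2\delta_1-\delta_0}+d^{2\delta_1}/p$. Only the second term is needed. Their Assumption VIII(b) is exactly the last line of Table 1. Their rate condition VI(a) further requires $T\gg d^{4\delta_1-3\delta_0-1}$ for all four methods, and Theorem 1 removes it.

For example, take $K=2$, $\delta_0=0$ and $\delta_1=0.4$, the strengths in their simulation model M2. Each of their four guarantees needs $T\gg d^{0.7}$ or more. The limit is $d^{0.3}$ for both TOPUP and multi-lag TIPUP. For one-lag TIPUP, $T\to\infty$ suffices.

**Remark 2 (Pooling lags loses information).** Suppose that $d^{2\delta_1-1}\ll T\ll pd^{2\delta_1-\delta_0-1}$. In the models of Theorem 2(iii), the first summand of $\widehat W_1^*$ determines the rank, by Theorem 1. The sum does not. The interaction of a strong factor with the noise produces eigenvalues and eigenvectors that have asymptotically the same law as those of a weak factor.

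**Remark 3 (Penalty functions).** The IC penalties of HCZ contain a parameter $\nu$ that should be close to the unknown $\delta_1$. In the first two lines of Table 1, $b$ involves neither strength. The single choice $g=b\log T$ is then consistent whenever $T/\log T\gg T_*$.

### 3.3. Signal cancellation

We now drop Assumption 3(b). Let $\delta_0=\delta_1=\delta$ and $\mu=d^{1-\delta}$. The number $\rho\in[0,1]$ may vary with $d$.

**Assumption 4.** For some $c>0$:

(a) $\mathcal F_t=\mathcal F_t'+c\,\mathcal G_t$, where the $\mathcal G_t$ are i.i.d. standard tensors independent of $(\mathcal F'_t)$.

(b) $\sigma_{r_1}(\Gamma_{1,1},\dots,\Gamma_{1,h_0})\ge c\rho\mu-O_P(\mu T^{-1/2})$.

Part (a) holds for stationary Gaussian factors whose spectral density matrix is bounded below. Part (b) is vacuous when $\rho=0$.

**Theorem 4.** *(i) Suppose that Assumptions 1, 2 and 4 hold, and that $1+\rho^2T\gg d^{2\delta-1}$. Then penalties with $(d+p\mu)/T\ll g\ll\mu^2(\rho^2+T^{-1})$ exist, and for each of them $\mathbb P(\mathrm{IC}(\widehat W_1^*)=r_1)\to1$.*

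*(ii) Suppose that $1+\rho^2T\ll d^{2\delta-1}$. Every function $\widehat r_1$ of $(\widehat\Sigma_{1,1},\dots,\widehat\Sigma_{1,h_0})$ has $\liminf\mathbb P(\widehat r_1\neq r_1)\ge1/2$ along a sequence of models satisfying Assumptions 1, 2, 3(a) and 4. These models have stationary Gaussian factors and i.i.d. $N(0,1)$ noise.*

**Remark 4 (Complete cancellation).** When $\rho=0$, the expected inner-product moments may vanish at every positive lag. Their sampling fluctuations still reveal the rank if $\delta<1/2$. If $\delta>1/2$, they do not, however fast $T$ grows. With $\rho=1$, part (ii) shows that the non-iterative single-mode limit $d^{2\delta-1}$ already holds for standard noise.

## 4. Discussions

The lower bounds concern the information retained by the TOPUP and TIPUP matrices. They do not apply to arbitrary functions of the raw data, or to methods that use lag zero. They are also worst-case statements, and the least favorable cores in Theorems 2 and 3 have zero entries. They are therefore compatible with the gains from iteration that HCZ observed in particular models.

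Three questions remain open. The first is whether Theorem 2 holds in full for noise that is i.i.d. over time. The second is whether the limit in (iii) can be beaten by underestimating working ranks on purpose and comparing whole matrices. The third concerns very unequal dimensions, where one mode may be able to initialize another.

## Appendix A. Proofs

We write $X_t,M_t,E_t,F_t$ for mode-1 unfoldings, and TV for total variation distance. Two standard facts are used.

First, if $Z$ is a centered Gaussian matrix with $a$ rows and covariance at most the identity, and $H$ is fixed, then
$$\mathbb E\|ZH\|\le\sqrt a\,\|H\|+\|H\|_{\rm F}.\tag{1}$$
For standard $Z$ this is due to Gordon (1985). The general case follows by adding an independent Gaussian matrix and applying Jensen's inequality.

Second, the singular values of a standard $a\times n$ matrix, $a\le n$, lie in
$$[\sqrt n-\sqrt a-x,\ \sqrt n+\sqrt a+x]\tag{2}$$
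with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

### A.1. Proof of Theorem 1

Assumption 2 gives $T^{-1}\sum_t\|M_t\|_{\rm F}^2=O_P(\mu_0)$, and $\mu_0\le d$. The splitting argument in the next lemma follows Chen, Yang and Zhang (2022).

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold and $1\le h\le h_0$. Let $B_t$ be matrices determined by the factor process, with $T^{-1}\sum_t\|B_t\|_{\rm F}^2=O_P(\beta)$. Then*

*(a) $\|\sum_tE_{t-h}B_t^\top\|+\|\sum_tE_tB_{t-h}^\top\|=O_P(\sqrt{p\beta T})$;*

*(b) $\|\sum_tE_{t-h}E_t^\top\|=O_P(\sqrt{dT})$;*

*(c) $\|\sum_tE_{t-h}\odot\mathrm{vec}(\mathcal X_t)^\top\|=O_P(\sqrt{qdT})$.*

*Proof.* Condition on the factors. Each sum in (a) has expected squared Frobenius norm at most $p\sum_t\|B_t\|_{\rm F}^2$.

For (b) and (c), split the times by the parity of $\lceil t/h\rceil$. Within one class, the matrix $Z$ formed by placing the $E_{t-h}$ side by side is independent of the $\mathcal X_t$. For (b), let $H$ stack the $E_t^\top$. Two applications of (1) give $\mathbb E\|ZH\|\le p+2\sqrt{dT}$, and $p=O(\sqrt d)$.

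For (c), take $H=\mathbf X\odot I_q$, where $\mathbf X$ has rows $\mathrm{vec}(\mathcal X_t)^\top$. Up to a column permutation, the sum is $ZH$. By (1), its conditional expected norm is at most $(\sqrt p+\sqrt q)\|\mathbf X\|_{\rm F}=O_P(\sqrt{qdT})$. ∎

*TOPUP.* Replacing the lagged argument $X_{t-h}$ by $M_{t-h}$ in $(\widehat V_{1,h})_h$ gives a matrix of rank at most $r_1$. Lemma 1(c) therefore gives $\lambda_{r_1+1}(\widehat W_1)=O_P(b)$.

Let $\Pi$ project onto the tensor product of the loading spaces. Multiplying each $\widehat V_{1,h}$ on the right by $I_q\odot\Pi$ cannot increase the singular values. The product is
$$\widehat V_{1,h}(\mathcal M)+\sum_t\frac{M_{t-h}\odot(\Pi\,\mathrm{vec}\,\mathcal E_t)^\top}{T-h}+\sum_t\frac{E_{t-h}\odot(\Pi\,\mathrm{vec}\,\mathcal X_t)^\top}{T-h}.$$
Since $\Pi$ has rank at most $m^K$, the middle term has Frobenius norm $O_P(\sqrt{\mu_0/T})$. The last term is $O_P(\sqrt b)$. Both are $o_P(\mu_1)$, so Weyl's inequality and Assumption 3(a) bound $\lambda_{r_1}$ from below.

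*TIPUP with several lags.* Lemma 1(a) and (b) give
$$\|\widehat\Sigma_{1,h}-\widehat\Sigma_{1,h}(\mathcal M)\|=O_P\big(\sqrt{(d+p\mu_0)/T}\big).\tag{3}$$
Apply Weyl's inequality to $(\widehat\Sigma_{1,h})_h$.

*TIPUP with one lag.* Put $L=U_1\Gamma_{1,0}^{1/2}$, $R=R_{1,1}$ and $B_t=\Gamma_{1,0}^{-1/2}U_1^\top M_t$. Then $M_t=LB_t$ and $T^{-1}\sum_t\|B_t\|_{\rm F}^2=r_1$. Let $Y$, $Z$ and $N$ be the averages over $t\ge2$ of $E_tB_{t-1}^\top$, $E_{t-1}B_t^\top$ and $E_{t-1}E_t^\top$. Then
$$\widehat\Sigma_{1,1}=(L+ZR^{-1})\,R\,(L^\top+R^{-1}Y^\top)+\big(N-ZR^{-1}Y^\top\big).$$
By Lemma 1, $\|Y\|+\|Z\|=O_P(\sqrt{p/T})$, and the last bracket is $O_P(\sqrt{d/T}+p/T)=O_P(\sqrt b)$.

The first term has rank at most $r_1$. Since $p/T=O(\sqrt b)=o(\mu_1)$, its two outer factors have $r_1$-th singular value $\gtrsim\sqrt{\mu_1}$ w.h.p. Its own $r_1$-th singular value is thus $\gtrsim\mu_1$, and Weyl's inequality completes the proof. ∎

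### A.2. Preparations for the lower bounds

The first lemma describes when iteration learns nothing new about part of the data.

**Lemma 2.** *Suppose that every $\mathcal X_t$ is supported on $\prod_jC_j\cup\prod_jH_j$, where $H_j$ is the complement of $C_j$. Then each initial matrix is block diagonal, with blocks $W_j^C$ and $W_j^H$. If*
$$\lambda_{m+1}(W_j^C)\ge\lambda_1(W_j^H)\quad\text{for all }j,\tag{4}$$
*then all later matrices are determined by the blocks $W_j^C$, the working ranks, and the restriction $\mathcal X^C$ of the series to $\prod_jC_j$.*

*Proof.* As $K\ge2$, the two parts occupy disjoint rows and disjoint columns in every unfolding. This gives the block form. By (4), each initial projection is determined by $W_j^C$ and has range in $\mathbb R^{C_j}$. Applying such a projection in any mode removes the part on $\prod_jH_j$. The recomputed matrix is therefore supported on $C_j\times C_j$, and its projection again has range in $\mathbb R^{C_j}$. The claim follows by induction. ∎

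**Slot models.** Put $L_0=10(2h_0+1)$ and toss a fair coin at every integer time. Call $s$ a *mark* if toss $s$ is a head and the preceding $L_0$ tosses are tails. Each mark $s$ is followed by at most seven *slots*, with slot $a$ starting at time $s+a(2h_0+1)$.

In a slot $(\mathcal Y,\mathcal Z)_\ell$, where $\ell\in\{1,h_0\}$, the series equals $\zeta\mathcal Y$ at the starting time and $\zeta\mathcal Z$ exactly $\ell$ steps later. At all other times the series is zero. The sign $\zeta$ is uniform on $\{\pm1\}$. Deterministic members of a slot form the signal, and Gaussian members form the noise. Signs and Gaussian arrays are drawn independently at every appearance.

Different slots are more than $h_0$ steps apart. Lagged products therefore arise only within a slot, where the signs cancel. The number $n_a$ of complete occurrences of slot $a$ in $[1,T]$ satisfies $n_a/T\to\gamma:=2^{-L_0-1}$ in probability.

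Let $e_a$ denote coordinate vectors, and let $v_a=e_a^{\otimes(K-1)}$. We abbreviate
$$[x,y;v]=(x\otimes v,\ y\otimes v)_1,\qquad[x;v]=[x,x;v].$$
A scalar in front of a slot multiplies both members. In each mode choose disjoint sets $J_1,J_2,J_3\subset\{4,\dots,d_j\}$ of size $\lfloor(d_j-3)/3\rfloor$. Let $\mathcal D_i$ denote a standard tensor on $J_i^K$.

**Verification of the assumptions.** In each model below, the vectors occurring in mode $j$ of the signal are orthonormal. We take them as the columns of $A_j$. Those that carry the amplitude $\sqrt{\mu_0}$ are scaled by $d_j^{(1-\delta_0)/2}$, and the others by $d_j^{(1-\delta_1)/2}$. The core is then bounded, stationary and finitely dependent, and Assumption 2 holds. The marks can be read off the core, so Assumption 1 holds.

In these bases, $\Gamma_{j,0}$ and the restriction of $\widehat W_j(\mathcal M)$ are diagonal, with entries $\gtrsim\mu_1$ and $\gtrsim\mu_1^2$ w.h.p. Each $R_{j,1}$ has exactly one nonzero entry in every row and column, and that entry is at least $1/6-o_P(1)$. Hence Assumption 3 holds with lag one, uniformly in the parameters used below.

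**Reduction to testing.** We give two families, indexed by $\theta\in\{0,1\}$, with different values of $r_1$ and with priors on their parameters. If the two mixture laws of the record have TV tending to zero, the two average error probabilities sum to at least $1-o(1)$. At every dimension, some member of one family then has error probability at least $1/2-o(1)$.

### A.3. Proof of Theorem 2

**Case (i).** Choose $\eta\to0$ so slowly that $\mu_1^2\ll\eta^2qd/T$. Put $w(\alpha)=e_2\cos\alpha+e_3\sin\alpha$, and let the parameters $\alpha_1,\alpha_2$ be independent and uniform on $[0,\pi)$. With $\epsilon$ standard on $J_1^{K-1}$, the six slots are
$$\sqrt{\mu_0}\,[e_1;v_1],\qquad\sqrt{\mu_1}\,[e_2;v_2],\qquad\sqrt{\mu_1}\,[e_{2+\theta};v_3],$$
$$(\eta\,w(\alpha_1)\otimes\epsilon,\ \mathcal D_1)_1,\qquad(\eta\,w(\alpha_2)\otimes\epsilon,\ \mathcal D_2)_1,\qquad(\mathcal D_3,\mathcal D_3)_1 .$$
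Thus $r_1=2+\theta$. The second members of different slots are orthogonal, so $\widehat W_j$ is the sum of the TOPUP matrices of the individual slots.

For $a=2,\dots,5$, the $i$-th occurrence of slot $a$ has the form $(w\otimes y_i,\mathcal Z_i)_1$, with a fixed unit vector $w$. The slot contributes $\omega_aww^\top$ to $\widehat W_1$, where
$$\omega_a=(T-1)^{-2}\Big\|\sum_iy_i\otimes\mathcal Z_i\Big\|_{\rm F}^2 .$$
Its contribution to $\widehat W_j$, $j\ge2$, has trace $\omega_a$ and does not depend on $w$.

Clearly $\omega_2,\omega_3\le\mu_1^2$. By Lemma 3, $\omega_4\asymp\eta^2qd/T$ w.h.p. and $\omega_5/\omega_4\to1$ in probability. The same lemma shows that, w.h.p., slot 6 contributes at least $m+1$ eigenvalues $\gtrsim qd/T$ in every mode.

Take $C_j=\{1\}\cup J_3$. Then $\mathrm{tr}\,W_j^H=\omega_2+\dots+\omega_5=o_P(qd/T)$. So (4) holds on an event of probability tending to one that does not involve $\theta,\alpha_1,\alpha_2$.

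Condition on everything except $\alpha_1$ and $\alpha_2$. Among the initial matrices, only the $\{2,3\}$ block of $\widehat W_1$ depends on $\theta,\alpha_1,\alpha_2$, and its trace is fixed. By Lemma 2, the record is a function, common to both hypotheses, of the complex number
$$z=(\widehat W_1)_{22}-(\widehat W_1)_{33}+2\mathrm i(\widehat W_1)_{23}
=\omega_2+(-1)^\theta\omega_3+\omega_4e^{2\mathrm i\alpha_1}+\omega_5e^{2\mathrm i\alpha_2}.$$
For $\varrho>0$, the variable $e^{2\mathrm i\alpha_1}+\varrho e^{2\mathrm i\alpha_2}$ is rotation invariant. Its squared modulus is $1+\varrho^2+2\varrho\cos\phi$ with $\phi$ uniform. Its planar density is therefore
$$f_\varrho(y)=\pi^{-2}\{4\varrho^2-(|y|^2-1-\varrho^2)^2\}^{-1/2}$$
where the expression in braces is positive, and zero elsewhere.

The density of $(z-\omega_2)/\omega_4$ is $f_{\omega_5/\omega_4}(\cdot\mp\omega_3/\omega_4)$. As $\omega_5/\omega_4\to1$ and $\omega_3/\omega_4\to0$, both densities converge to $f_1$ almost everywhere. By Scheffé's lemma, the conditional TV tends to zero in probability. Averaging proves (i).

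**Case (ii).** Choose $\eta\to0$ so slowly that $\mu_1^2\ll\eta^4d/T$. Let the parameters $w_1,w_2$ be independent and uniform on the unit spheres of $\mathbb R^{J_1}$ and $\mathbb R^{J_2}$. With $\mathcal N_i$ standard on $J_i\times J_1^{K-1}$, the seven slots are
$$\sqrt{\mu_0}\,[e_1;v_1],\quad\sqrt{\mu_1}\,[e_2;v_2],\quad\theta\sqrt{\mu_1}\,[w_1,w_2;v_2],\quad\theta\sqrt{\mu_1}\,[w_2,w_1;v_2],$$
$$\eta(\mathcal N_1,\mathcal N_2)_1,\qquad\eta(\mathcal N_2,\mathcal N_1)_1,\qquad(\mathcal D_3,\mathcal D_3)_1 .$$
Now $r_1=2+2\theta$, and only lag one contributes. In slots 3–6 the two members have disjoint supports in mode 1. These slots therefore contribute nothing to $\widehat\Sigma_{j,1}$ for $j\ge2$.

In mode 1, they affect only the $J_1\times J_2$ and $J_2\times J_1$ blocks of $(T-1)\widehat\Sigma_{1,1}$. These blocks equal
$$\theta\mu_1n_3w_1w_2^\top+\eta^2YZ^\top,\qquad\theta\mu_1n_4w_2w_1^\top+\eta^2Y'Z'^\top.\tag{5}$$
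Given the marks, $Y,Z,Y',Z'$ are independent standard matrices, with $\asymp p$ rows and, w.h.p., $\asymp qT$ columns.

Given $Z$, the matrix $YZ^\top$ has the law of $G(ZZ^\top)^{1/2}$, with $G$ square and standard. By (2), all eigenvalues of $ZZ^\top$ are $\asymp qT$ w.h.p. Applying (2) to $G$ and to its first $m+1$ rows shows that the $m+1$ largest singular values of $YZ^\top$ are $\asymp\sqrt{dT}$ w.h.p. The same argument applies to slot 7 in every mode.

Take $C_j=\{1\}\cup J_3$. Then, w.h.p., $\lambda_{m+1}(W_j^C)\gtrsim d/T$ and $\lambda_1(W_j^H)\lesssim\mu_1^2+\eta^4d/T$. So (4) holds w.h.p. under both hypotheses. By Lemma 2, it remains to compare the laws of (5), given the marks and $\mathcal X^C$.

Condition also on $Z$ and $Z'$. W.h.p. the noise in (5) is then Gaussian with covariance at least $\kappa^2I$, where $\kappa^2\asymp\eta^4qT$. Write it as $\kappa$ times a standard array plus an independent remainder. Removing the remainder can only increase TV. Since $\mu_1^2T^2/\kappa^2=o(p)$, Lemma 4 with $\Xi=(w_1,w_2)$ shows that TV tends to zero. This proves (ii).

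**Case (iii).** Put $p'=\lfloor(p-3)/3\rfloor$ and $\eta^2=\gamma\mu_1^2T/(p'\mu_0)$. By hypothesis, $\eta\to0$. Let the parameters $a_1,a_2$ be independent and uniform on $[1/4,1/2]$. Both families contain the slots
$$\sqrt{\mu_0}\,[e_1;v_1],\qquad\sqrt{\mu_0}\,[e_2;v_1],\qquad\sqrt{\mu_1}\,[e_3;v_2].$$
For $\theta=1$, take $w_1,w_2$ as in case (ii) and add the weak factors
$$\sqrt{a_1\mu_1}\,[w_1,w_2;v_2],\qquad\sqrt{a_2\mu_1}\,[w_2,w_1;v_2].$$
For $\theta=0$, take $\epsilon_i$ standard on $J_i$ and add instead
$$(a_i\eta\,\epsilon_i\otimes v_1,\ \sqrt{\mu_0}\,e_i\otimes v_1)_{h_0},\qquad i=1,2.$$
Then $r_1=3+2\theta$, and $r_j=2$ for $j\ge2$.

In both families, slots 4 and 5 contribute nothing in the modes $j\ge2$, because their members have disjoint supports in mode 1. Each of these modes has the same rank-two matrix under both hypotheses, determined by $n_1,n_2,n_3$.

Let $D$ be the diagonal contribution of the first three slots to $\widehat W_1^*$. In both families,
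$$\widehat W_1^*=D+\sum_{i=1}^2(\gamma\mu_1a_iV_i)^2w_iw_i^\top .\tag{6}$$
For $\theta=1$, this holds with $V_i=n_{3+i}/\{\gamma(T-1)\}$.

For $\theta=0$, we use $h_0\ge2$. The first three slots contribute only at lag one, and
$$\widehat\Sigma_{1,h_0}=\frac{\eta\sqrt{\mu_0}}{T-h_0}\sum_{i=1}^2a_i\sqrt{n_{3+i}}\,z_ie_i^\top,$$
where the $z_i$ are independent standard vectors on $J_i$, independent of the marks. So (6) holds with
$$w_i=\frac{z_i}{\|z_i\|},\qquad V_i^2=\frac{Tn_{3+i}\|z_i\|^2}{\gamma p'(T-h_0)^2}.$$

Under either hypothesis, $V_i\to1$ in probability. Moreover, $(a_1,a_2,w_1,w_2)$ has the same law under both and is independent of $(n_1,n_2,n_3,V_1,V_2)$. Given $V_i$, the product $a_iV_i$ is uniform on $[V_i/4,V_i/2]$. This law tends in TV to that of $a_i$. Hence the joint laws of the initial matrices have TV tending to zero.

It remains to treat the iterations. W.h.p. the last two nonzero eigenvalues in (6) are smaller than the three of $D$. Suppose that this holds and that no working rank is too small. The projections in modes $j\ge2$ then leave the data unchanged. The mode-1 projection fixes $e_1,e_2,e_3$ and maps each $\mathbb R^{J_i}$ into itself. It leaves slots 1–3 unchanged, and slots 4 and 5 still contribute nothing in the other modes.

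By induction, every recomputed matrix equals its initial version. Let $\widetilde r_1$ be the output of the procedure on this constant record. It is a function of the initial matrices, so its two average error probabilities sum to at least $1-o(1)$. Outside an event of vanishing probability, $\widetilde r_1\ne r_1$ implies an error in the sense of (iii). ∎

### A.4. Proof of Theorem 3

Let $k=\lceil(m+1)/2\rceil$, so that $k+2\le m$. Let $H_j=\{k+1,k+2\}$, with complement $C_j$. Take independent series $f_{a,t}=\xi_{a,t}+\xi_{a,t-1}/2$ with standard innovations, and put
$$\mathcal X_t=\sqrt{\mu_0}\sum_{a\le k}f_{a,t}\,e_a\otimes v_a+\sqrt{\mu_1}\,\big(f_{k+1,t}\,e_{k+1}\otimes v_{k+1}+f_{k+2,t}\,e_{k+1+\theta}\otimes v_{k+2}\big)+\mathcal E_t ,$$
where $\mathcal E_t$ is standard on $\prod_jC_j$. Then $r_1=k+1+\theta$, and Assumptions 1–3 hold by the law of large numbers.

Use the same random variables for both values of $\theta$. Neither $\mathcal X^C$ nor the inner products $\langle\mathcal X_s,\mathcal X_t\rangle$ depend on $\theta$, so the blocks $W_j^C$ do not either. If (4) holds in both models, Lemma 2 and induction show that all leading eigenvalues, working ranks and outputs coincide. It therefore suffices to prove that $\lambda_1(W_j^H)=o_P(b)$, and that $\lambda_{m+1}(W_j^C)\gtrsim b$ w.h.p.

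For TIPUP, $\lambda_1(W_j^H)=O_P(\mu_1^2)=o_P(b)$. For TOPUP,
$$\mathrm{tr}\,W_j^H=\mu_1\sum_{a>k}\sum_h\Big\|\sum_t\frac{f_{a,t-h}\mathcal X_t}{T-h}\Big\|_{\rm F}^2=O_P(\mu_1^2+\mu_1d/T).$$
This is $o_P(qd/T)$, because $\delta_1>1/K$ gives $\mu_1=o(q)$.

We turn to $W_j^C$. Let $x_{a,t}$ be row $a$ of $\mathrm{mat}_j(\mathcal X_t^C)$. For TOPUP, apply Lemma 3 to $m+1$ pure noise rows, with $z_t$ formed from the other pure noise rows at time $t+1$. This gives $\lambda_{m+1}(W_j^C)\gtrsim qd/T$ w.h.p.

For TIPUP we select at least $m+1$ columns $(a,h)$ of $(\widehat\Sigma_{j,h})_h$.

- If $h_0=1$, take $m+1$ pure noise indices $a$, and put $\varsigma=q$.
- If $h_0\ge2$, take $a\le k$ and $h\le2$, and put $\varsigma=q+\mu_0$.

Keep the rows indexed by the remaining pure noise indices. Given the selected $x_{a,t}$, these $\asymp p$ rows are i.i.d. centered Gaussian. Their covariance has entries
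$$\frac{\sum_t\langle x_{a,t+h},x_{a',t+h'}\rangle}{(T-h)(T-h')}=\frac{\mathbb E\langle x_{a,h},x_{a',h'}\rangle+o_P(\varsigma)}{T},$$
by finite dependence and Chebyshev's inequality. The matrix of expectations is at least $c\varsigma I$. By (2), $\lambda_{m+1}(W_j^C)\gtrsim p\varsigma/T=b$ w.h.p.

The bounds on $W_j^C$ hold for any $T\to\infty$. Since $r_1\le m$, they also prove the last assertion. ∎

### A.5. Proof of Theorem 4

**Part (i).** Put $T_\rho=1+\rho^2T$. The hypothesis says that $\mu^2T_\rho\gg d$. It follows that $\mu T_\rho\gg\sqrt d\gtrsim p$, so the range for $g$ is nonempty.

Let $\tau=\sigma_{r_1}(\Gamma_{1,1},\dots,\Gamma_{1,h_0})$. By (3) and Weyl's inequality, it is enough to show that $\mu(\rho+T^{-1/2})/\tau=O_P(1)$. In view of Assumption 4(b), this follows from $\mu T^{-1/2}/\tau=O_P(1)$, which we now prove.

Let $Q$ be the Kronecker product of the $A_j^\top A_j$, $j\ge2$, ordered so that $M_{t-1}M_t^\top=A_1F_{t-1}QF_t^\top A_1^\top$. Put $s^2=c^2\lambda_{\min}(Q)\asymp q^{1-\delta}$. By Assumption 4(a), $F_tQ^{1/2}/s$ is distributed as an i.i.d. standard sequence plus an independent process.

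Apply Lemma 5 conditionally on that process. Up to vanishing TV, it gives $\sum_tF_{t-1}QF_t^\top=s^2(R+\kappa G)$ with $\kappa\asymp\sqrt T$. Thus $\tau\gtrsim\mu T^{-1/2}\sigma_{r_1}(R/\kappa+G)$.

If this singular value is at most $x$, then some row lies within $\sqrt{r_1}\,x$ of the span of the others. Given $R$, the probability of that event is at most $r_1^{3/2}x$; compare Sankar, Spielman and Teng (2006). This proves (i).

**Part (ii).** Take ranks $(r,2,1,\dots,1)$, with $r=1$ or $2$, and
$$X_t=\sqrt\mu\,UF_tV^\top+E_t .$$
Here $E_t$ is standard and $U$ is uniform over $p\times r$ matrices with orthonormal columns. The $q\times2$ matrix $V$ is the Kronecker product of fixed orthonormal loadings for the other modes.

The entries of $F_t\in\mathbb R^{r\times2}$ are independent Gaussian MA(1) series with unit variance. Their lag-one autocorrelation is $(\rho+2)/8$ in the first column and $(\rho-2)/8$ in the second. These lie between $1/8$ and $3/8$ in absolute value, which gives Assumptions 3(a) and 4(a). Also $\mathbb EF_{t-1}F_t^\top=\rho I/4$. Hence Assumption 4(b) holds, and
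$$\Phi_h:=\sum_tF_{t-h}F_t^\top=O_P(\rho T+\sqrt T).$$

Write $S_h(X)=\sum_tX_{t-h}X_t^\top$ and $S=(S_h)_{1\le h\le h_0}$. We show that, for either $r$, the laws of $S(X)$ and $S(E)$ have TV tending to zero.

By rotation invariance of the noise, the law of $S(X)$ does not depend on $V$. We may therefore take $V$ uniform among orthonormal pairs supported on the first $q_1=\lfloor q/2\rfloor$ coordinates. Split $E_t=(E_t',E_t'')$ accordingly. Then
$$S_h(X)=S_h(E')+S_h(E'')+\Delta_h,\qquad\Delta_h=\mu U\Phi_hU^\top+\sqrt\mu\,(UY_h^\top+Z_hU^\top),$$
where $Y_h=\sum_tE_t'VF_{t-h}^\top$ and $Z_h=\sum_tE_{t-h}'VF_t^\top$.

The term $S(E'')$ is independent of the rest. By Lemma 5, we may replace it by $R+\kappa G$, with $\kappa^2\asymp qT$, in both $S(X)$ and $S(E)$. Now condition on $E'$, $F$ and $R$.

Every column of $Y_h$ or $Z_h$ has the form $Dv+D'v'$, where $V=(v,v')$. Given $F$, each of $D$ and $D'$ has i.i.d. Gaussian entries of variance $O_P(T)$. By (2), $\|D\|^2+\|D'\|^2=O_P(qT)$.

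A uniform unit vector $v\in\mathbb R^n$ satisfies $\mathbb Ee^{\langle a,v\rangle}\le e^{\|a\|^2/(2n)}$. Together with the Cauchy–Schwarz inequality, this shows that the columns of
$$\Xi=\big(U,\ (Y_h/\sqrt{pT})_h,\ (Z_h/\sqrt{pT})_h\big)$$
satisfy the condition of Lemma 4 with $C=O_P(1)$. Moreover, $\Delta_h/\kappa=\Xi B_h\Xi^\top$, where $B_h$ depends only on $F$ and
$$\|B_h\|^2\lesssim\frac{\mu^2\|\Phi_h\|^2+\mu pT}{qT}=O_P\Big(\frac{\mu^2T_\rho+\mu p}{q}\Big).$$
This is $o_P(p)$, since $\mu^2T_\rho=o(d)$ and hence $\mu=o(\sqrt d)=o(q)$. By Lemma 4, the conditional TV tends to zero in probability. The reduction to testing in Section A.2 completes the proof. ∎

## Appendix B. Technical lemmas

**Lemma 3.** *Let $y_{a,i}\in\mathbb R^{n}$, $a\le m+1$, be independent standard vectors, independent of the vectors $z_i$. If $n\to\infty$, the Gram matrix of the tensors $\sum_iy_{a,i}\otimes z_i$ equals $n\sum_i\|z_i\|^2\,\{I+o_P(1)\}$.*

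*Proof.* Given the $z_i$, its mean is $n\sum_i\|z_i\|^2I$. Each entry has variance at most $2n\sum_{i,i'}\langle z_i,z_{i'}\rangle^2\le2n(\sum_i\|z_i\|^2)^2$. ∎

The next lemma adapts the second moment method for spiked matrices (Montanari, Reichman and Zeitouni, 2015; Perry et al., 2018). The columns of $\Xi$ may be dependent.

**Lemma 4.** *Let $G=(G_h)_{h\le h_0}$ be independent standard $p\times p$ matrices. Let $\Xi$ be an independent $p\times J$ random matrix whose columns $\xi$ satisfy $\mathbb Ee^{\langle a,\xi\rangle}\le e^{C\|a\|^2/p}$ for all $a$, with $J$ and $C$ fixed. Let $B_h$ be deterministic, with $\beta=\sum_h\|B_h\|^2=o(p)$, and put $\Delta=(\Xi B_h\Xi^\top)_h$. Then $\mathrm{TV}(G+\Delta,G)\to0$, uniformly over such $\Xi$.*

*Proof.* We have $\mathbb E\|\Xi\|_{\rm F}^2\le2CJ$. Choose $\ell\to\infty$ with $\ell\beta/p\to0$. The event $\Omega=\{\|\Xi\|_{\rm F}^2\le\ell\}$ holds w.h.p., so we may condition $\Xi$ on it. With primes denoting an independent copy, the $\chi^2$ divergence of the resulting Gaussian mixture satisfies
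$$1+\chi^2=\mathbb P(\Omega)^{-2}\,\mathbb E\big[e^{\langle\Delta,\Delta'\rangle}1_\Omega1_{\Omega'}\big].$$
Put $O=\Xi^\top\Xi'$. Then $\langle\Delta,\Delta'\rangle=\sum_h\langle B_hO,OB_h\rangle\le\beta\|O\|_{\rm F}^2$. By convexity, $e^{\beta\|O\|_{\rm F}^2}\le J^{-2}\sum_{i,j}e^{J^2\beta O_{ij}^2}$.

For fixed $\xi'$ with $\|\xi'\|^2\le\ell$, and an independent $g\sim N(0,1)$,
$$\mathbb Ee^{x\langle\xi,\xi'\rangle^2}=\mathbb Ee^{\sqrt{2x}\,g\langle\xi,\xi'\rangle}\le(1-4xC\ell/p)^{-1/2}.$$
Taking $x=J^2\beta$ gives $\chi^2\to0$. ∎

**Lemma 5.** *Let $X_t=M_t+E_t$ be $a\times n$ matrices, with $M_t$ deterministic and $E_t$ i.i.d. standard. Suppose that $a=O(n)$ and $T\to\infty$. Then $(\sum_tX_{t-h}X_t^\top)_{1\le h\le h_0}$ is within vanishing TV of $R+\kappa G$, uniformly in $(M_t)$. Here $G$ is a standard array independent of $R$, and $\kappa^2\asymp nT$ depends only on $n$, $T$ and $h_0$.*

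*Proof.* Let $\mathcal T$ consist of the times $t\le T-h_0$ congruent to $h_0+1$ modulo $2h_0+1$, and put $N=n|\mathcal T|$. Form the $a\times N$ matrices $Z=(E_t)_{t\in\mathcal T}$ and $H_h=(X_{t+h})_{t\in\mathcal T}$, for $0<|h|\le h_0$.

Condition on the $E_t$ with $t\notin\mathcal T$. The $h$-th sum is then a constant plus $H_{-h}Z^\top+ZH_h^\top$, so the array is Gaussian. Its inner product with fixed matrices $(B_h)$ has variance
$$\Big\|\sum_h(B_h^\top H_{-h}+B_hH_h)\Big\|_{\rm F}^2\ge2\sigma_{\min}^2(\mathbf H)\sum_h\|B_h\|_{\rm F}^2,$$
where the $2h_0a\times N$ matrix $\mathbf H$ stacks the $H_h$.

The windows $[t-h_0,t+h_0]$ are disjoint, so $\mathbf H$ is a deterministic matrix plus a standard one. Restrict it to an $(N-2h_0a)$-dimensional subspace of the kernel of the deterministic part. Since $a/N\to0$, (2) gives $\sigma_{\min}(\mathbf H)\ge\sqrt N/2$ w.h.p.

On this event the conditional covariance is at least $\kappa^2I$, with $\kappa^2=N/2$. An independent component $\kappa G$ can therefore be split off. ∎
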